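# Sequential kNNSampler: Local Collapse and Global Calibration when Imputations Become Donors

Claude

*Autonomous unpublished manuscript*

## Abstract

kNNSampler imputes a missing response by copying that of a donor, chosen at random among the $k$ nearest observed units. We ask what happens if every imputed unit then joins the donor pool. With $n$ observed and $m$ imputed units, and $1\ll k\ll n$, the kNN conditional distribution remains consistent exactly when $\ln(1+m/n)=o(k)$. At the critical scale it converges to a random measure governed by Kingman's coalescent, whose speed is an explicit constant depending only on the dimension. Beyond that scale it collapses to a point mass, although no observation is ever discarded. Averages over the imputed dataset do not deteriorate. Up to the usual matching bias, they vary across imputations exactly as Rubin's rules require, a property that the original method lacks. This holds however fast $m$ grows, even after the collapse.

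## 1 Introduction

Missing values are often imputed by copying observed values from similar units. kNNSampler (Pashmchi, Benoit and Kanagawa, 2025) is such a hot deck method: it draws a donor uniformly from the $k$ nearest observed units. Pashmchi et al. prove that the distribution from which it draws estimates the true conditional distribution, with squared maximum mean discrepancy (MMD) of order $\ln(n)/k+(k/n)^{2/d}$. Portier, Truquet and Yamane (2024) bound the error of averages of the sampled values.

An issue of kNNSampler is that its imputations are independent given the data. They therefore ignore the error in the estimated conditional distribution, which nearby units share. Known remedies add a resampling stage (Rubin and Schenker, 1986; Aerts et al., 2002) or replace the variance estimator (e.g., Yu et al., 2026).

Without covariates there is a simpler remedy: return each imputed value to the donor pool. This is the Pólya urn (Blackwell and MacQueen, 1973), the prototype of predictive resampling (Fong, Holmes and Walker, 2023). With covariates, Kim, Kim and Yi (2004) reused imputations in kNN mean imputation and studied the effect empirically.

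This paper studies the same change to kNNSampler, which we call *sequential kNNSampler*. Its effect is not obvious. The predictive distributions do not form a martingale, and a response can travel along arbitrarily long chains of copies. The method also learns from its own output, so it may suffer *model collapse*. Keeping all earlier data protects regular parametric models from collapse (Gerstgrasser et al., 2024; Dey and Donoho, 2024; Barzilai and Shamir, 2025), though the last paper constructs irregular families that do collapse. When earlier data are discarded, resampling is classical Wright–Fisher drift (e.g., Gilestro, 2026).

The closest probabilistic work concerns $k=1$ with uniform covariates, where the process is known as Poissonian colouring (Preater, 2009; Aldous, 2018; Basdevant et al., 2023). That work describes the geometry of the coloured regions. The conditional distribution is then always a point mass, so our questions do not arise. We borrow from Aldous the idea of running the process backwards by deleting random points.

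To our knowledge, sequential kNNSampler has not been analysed before. Our contributions are as follows.

- We prove finite-sample error bounds (Theorem 1). Reuse costs at most a factor of order $1+\ln(1+m/n)$ in the variance of the conditional distribution. For averages it costs nothing in rate, for any $m$.
- We find the limit law of the conditional distribution when $k^{-1}\ln(1+m/n)\to\tau\in[0,\infty]$ (Theorem 2). It is a Fleming–Viot measure at time $c_d\tau$. The constant $c_d$ is explicit and does not depend on the covariate distributions. This gives a sharp threshold and an exact profile for the collapse of a standard nonparametric method under accumulating data.
- We prove a joint central limit theorem for the imputed and complete datasets (Theorem 3). It yields the variance decomposition behind Rubin's rules, with no resampling stage and no upper bound on $m$.

Section 2 describes the method and Section 3 the theory. The proofs are in the appendices.

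## 2 Proposed Approach

### 2.1 Setting

We use the missing-at-random setting of Pashmchi et al. Covariates lie in $\mathcal X\subset\mathbb R^d$ with the Euclidean norm $|\cdot|$, and responses lie in a Polish space $\mathcal Y$. There are two independent samples,
$$
(x_j,y_j)_{j\le n}\overset{i.i.d.}{\sim}P(y|x)P(x),\qquad (\tilde x_t,\tilde y_t)_{t\le m}\overset{i.i.d.}{\sim}P(y|x)Q(x),
$$
and the $\tilde y_t$ are missing. Let $N=n+m$ and $1\le k<n$.

### 2.2 Issue with Independent Imputations

Pashmchi et al. (Remark 1) motivate kNNSampler by factorising the predictive distribution of the missing responses as $\prod_tP(\tilde y_t|\tilde x_t)$. This is exact when $P(y|x)$ is known. When it must be learned, the chain rule conditions each $\tilde y_t$ on the earlier ones.

The difference is of first order. A sum of $m$ independent bounded imputations has conditional variance $O(m)$, whereas estimating their distribution from $n$ units contributes a variance of order $m^2/n$.

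### 2.3 Sequential kNNSampler

Let $X_t=\{x_1,\dots,x_n,\tilde x_1,\dots,\tilde x_t\}$ be the pool at time $t$. Let $\mathrm{NN}_t(z)$ be the $k$ points of $X_t\setminus\{z\}$ nearest to $z$. We identify units with their covariates.

> **Algorithm 1 (sequential kNNSampler).** Shuffle the incomplete units. For $t=1,\dots,m$:
> 1. Draw a donor uniformly from $\mathrm{NN}_{t-1}(\tilde x_t)$.
> 2. Let $\hat y_t$ be the donor's response, whether observed or imputed.
> 3. Add $(\tilde x_t,\hat y_t)$ to the pool.

The units are i.i.d., so we may ignore the shuffle. Following donors back from unit $t$ leads to an observed covariate $R_t$, its *root*, whose response is $\hat y_t$. The *kNN conditional distribution* $\hat P_m(\cdot|x)$ is the empirical distribution of the responses in $\mathrm{NN}_m(x)$. The original kNNSampler uses $\hat P_0$ throughout.

### 2.4 Multiple Imputation

Fix $B\ge2$. Run the loop $B$ times, with the same order of units and independent donor choices. For a function $h(x,y)$, let $\theta_P,\theta_Q$ be its means in the two populations. The target is $\theta=(n\theta_P+m\theta_Q)/N$.

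Let $\hat\theta^{(b)}$ be the average of $h$ over the $b$-th completed dataset. Let $\hat\theta^{(0)}$ be its average over the true complete dataset, which has variance
$$U=(n\operatorname{Var}_Ph+m\operatorname{Var}_Qh)/N^2 .$$
Let $\bar\theta$ and $\hat V$ be the sample mean and variance of $\hat\theta^{(1)},\dots,\hat\theta^{(B)}$, and let $\bar U$ be the average of the $B$ plug-in estimates of $U$. Rubin's rules (Rubin, 1987) report $\bar\theta$ with variance $\bar U+(1+1/B)\hat V$.

## 3 Theory

### 3.1 Embeddings and the Coalescent

Let $\Phi:\mathcal Y\to\mathcal H$ be a bounded continuous feature map into a Hilbert space, and write $\Phi(F)=\int\Phi\,dF$. We measure the error at $x$ by
$$\mathrm{MMD}_m(x)=\|\Phi(\hat P_m(\cdot|x))-\Phi(P(\cdot|x))\|_{\mathcal H}.$$

*Kingman's coalescent* starts from the partition of $\mathbb N$ into singletons and merges each pair of blocks at rate one. At time $s>0$ it has a finite number $K_s$ of blocks. Given $K_s$, it is distributed as the partition induced by i.i.d. draws from a Dirichlet$(1,\dots,1)$ vector $(W_1,\dots,W_{K_s})$ (Kingman, 1982). With independent $Y_i\sim P(\cdot|x)$, define
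$$
F_s=\sum_{i\le K_s}W_i\delta_{Y_i}\quad(0<s<\infty),\qquad F_0=P(\cdot|x),\qquad F_\infty=\delta_{Y_1}.
$$
This is the time-$s$ law of the process of Fleming and Viot (1979) without mutation, started from $P(\cdot|x)$.

Let $T_1<T_2<\cdots$ be a Poisson process of rate $2$ on $(0,\infty)$, and let $\xi_1,\xi_2,\dots$ be independent and uniform on the unit ball of $\mathbb R^d$. The speed of collapse will be
$$
c_d=2\Pr(|D|\le1),\qquad\text{where}\quad D=\sum_{i\ge1}e^{-T_i/d}\xi_i. \tag{1}
$$

### 3.2 Assumptions

Let $S$ be the support of $Q$, let $B(z,r)$ be the closed ball, and let $\omega_d$ be the volume of $B(0,1)$.

**Assumption 1.** $\mathcal X$ is compact, scaled to have diameter at most one. $P$ and $Q$ have densities $p$ and $q=wp$, with $p$ and $w$ bounded. For some $c_0>0$, we have $Q(B(z,r))\ge c_0r^d$ for all $z\in S$ and $0<r\le1$.

The densities need not be continuous. Call $x\in S$ *regular* if it is a Lebesgue point of $p$ and $q$. Then $p(x),q(x)>0$, and $Q$-almost every point is regular.

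**Assumption 2.** The map $x\mapsto\Phi(P(\cdot|x))$ is Lipschitz.

This is the smoothness condition of Pashmchi et al. The next one is its analogue for $h$.

**Assumption 3.** The function $h$ is bounded and measurable, and Lipschitz in $x$ uniformly in $y$. The function $g(x,x')=\int h(x,y)\,dP(y|x')$ is Lipschitz in $x'$ uniformly in $x$.

### 3.3 Error Bounds

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$ such that for all $1\le k<n$, $m\ge1$ and $x\in S$,*
$$
\mathbb E\,\mathrm{MMD}_m(x)^2\le C\left\{\frac{1+\ln(1+m/n)}{k}+\Big(\frac kn\Big)^{2/d}\right\}, \tag{2}
$$
$$
\mathbb E\Big(\frac1m\sum_{t\le m}h(\tilde x_t,\hat y_t)-\theta_Q\Big)^2\le C\left\{\frac1m+\frac1n+\Big(\frac kn\Big)^{2/d}\right\}. \tag{3}
$$

**Bias.** The bias terms do not depend on $m$. However long a chain of copies is, it moves a response a distance of the same order as a single kNN step.

**Convergence Rates.** For $m$ polynomial in $n$, the rate in (2) is that of Pashmchi et al., here in mean square at a point. The rate in (3) is that of Portier et al. for the sampler without reuse.

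### 3.4 Limit of the kNN Conditional Distribution

The logarithm in (2) cannot be removed.

**Theorem 2.** *Suppose that Assumption 1 holds, $x$ is regular, and $x'\mapsto P(\cdot|x')$ is weakly continuous at $x$.*

*(a) If $k\to\infty$, $k/n\to0$ and $k^{-1}\ln(1+m/n)\to\tau\in[0,\infty]$, then $\hat P_m(\cdot|x)$ converges in law to $F_{c_d\tau}$, for the weak topology on measures.*

*(b) If $n$ and $k$ are fixed and $m\to\infty$, then $\hat P_m(\cdot|x)$ is a point mass with probability tending to one.*

*(c) We have $(2d)^{-d/2}\le c_d\le2e^{d/2}\,\Gamma(d/2)/\Gamma(d)$. Hence $\ln c_d=-\frac d2\ln d+O(d)$.*

**Consistency.** Two draws from $F_s$ come from the same block with probability $1-e^{-s}$. In the setting of (a), this gives the exact limiting error
$$
\mathbb E\,\mathrm{MMD}_m(x)^2\longrightarrow(1-e^{-c_d\tau})\int\|\Phi(y)-\Phi(P(\cdot|x))\|_{\mathcal H}^2\,dP(y|x).
$$
Suppose that $P(\cdot|x)$ is not a point mass, $k\to\infty$ and $k/n\to0$. Passing to subsequences shows that $\hat P_m(\cdot|x)$ is consistent if and only if $\ln(1+m/n)=o(k)$.

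**Implication for Model Collapse.** The expected conditional variance of a bounded real response is asymptotically multiplied by $(N/n)^{-c_d/k}$. Keeping all data therefore postpones collapse to $\ln(N/n)$ of order $k/c_d$, but does not prevent it. By (c), collapse is much slower in high dimension.

### 3.5 Calibration of Multiple Imputation

Let $\sigma^2(x)=\operatorname{Var}(h(x,y)\mid x)$ and
$$
V=\frac1{N^2}\int\sigma^2\Big(m+\frac{m^2}{n}w\Big)dQ,\qquad 
\mathrm{bias}^{(b)}=\frac1N\sum_{t\le m}\{g(\tilde x_t,R_t^{(b)})-g(\tilde x_t,\tilde x_t)\},
$$
with $\mathrm{bias}^{(0)}=0$.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold and $\int\sigma^2dQ>0$. Let $k\to\infty$ with $k\le n^{1-\epsilon}$ for some $\epsilon>0$, and let $m/n\to\gamma\in(0,\infty]$. Put $\kappa=\lim U/V$, which is finite and vanishes if $\gamma=\infty$. Then $\mathbb E|\mathrm{bias}^{(b)}|\le C(k/n)^{1/d}$, and*
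$$
\left(\frac{\hat\theta^{(b)}-\theta-\mathrm{bias}^{(b)}}{\sqrt V}\right)_{b=0}^B\ \overset{\rm law}{\longrightarrow}\ \big(\sqrt\kappa\,G+G_b-G_0\big)_{b=0}^B,
$$
*where $G,G_0,\dots,G_B$ are independent standard normal variables.*

**Rubin's Rules.** In the differences between the $B+1$ bias-centred estimates, the true data behave like one more imputation. Suppose that $h^2$ also satisfies Assumption 3, so that $\bar U/U\to1$ in probability by (3). If the bias is $o_P(n^{-1/2})$, then
$$
\frac{\bar\theta-\theta}{\sqrt{\bar U+(1+1/B)\hat V}}\ \overset{\rm law}{\longrightarrow}\ G\,\sqrt{\frac{\kappa+1+1/B}{\kappa+(1+1/B)\chi^2_{B-1}/(B-1)}},
$$
with $\chi^2_{B-1}$ independent of $G$. This is the law that Rubin's $t$ reference distribution approximates. It is exactly $t_{B-1}$ when $\gamma=\infty$.

**Matching Bias.** The bias condition holds when $d=1$ and $k=o(\sqrt n)$. In higher dimensions a bias correction may be needed, as for ordinary matching (Abadie and Imbens, 2006).

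**Calibration after Collapse.** Take $d=1$, $k\sim n^{1/3}$ and $m\sim e^n$. At every point covered by Theorem 2, the conditional distribution converges to a random point mass. Yet Rubin's intervals have asymptotically exact coverage.

The reason is that two *neighbouring* units can acquire a common ancestor at each of about $\ln(N/n)$ scales. Two *typical* units are almost never neighbours at the finer scales. They share a root with probability asymptotic to $2n^{-1}\int w\,dQ$, whenever they are imputed (Lemma 5). The factor $2$ is the same as in a Pólya urn, and it supplies the missing variance.

## 4 Conclusion and Discussion

Returning imputations to the donor pool gives kNNSampler the correct between-imputation variance. The price is a local loss of diversity, which matters once $\ln(N/n)$ is comparable to $k$ and is described exactly by Kingman's coalescent.

The analysis has limitations. (i) It assumes Euclidean covariates with densities, which is more restrictive than the doubling condition of Pashmchi et al. (ii) It needs the units to arrive in random order. (iii) It does not remove the matching bias. (iv) The calibration result is asymptotic, and we report no experiments.

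## References

- Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.
- Aerts, M., Claeskens, G., Hens, N. and Molenberghs, G. (2002). Local multiple imputation. *Biometrika* 89.
- Aldous, D. (2018). Random partitions of the plane via Poissonian coloring and a self-similar process of coalescing planar partitions. *Ann. Probab.* 46.
- Barzilai, D. and Shamir, O. (2025). When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046.
- Basdevant, A.-L., Blanc, G., Curien, N. and Singh, A. (2023). Fractal properties of the frontier in Poissonian coloring. arXiv:2302.07254.
- Blackwell, D. and MacQueen, J. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1.
- Bobkov, S. and Chistyakov, G. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199.
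- Dey, A. and Donoho, D. (2024). Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812.
- Fleming, W. and Viot, M. (1979). Some measure-valued Markov processes in population genetics theory. *Indiana Univ. Math. J.* 28.
- Fong, E., Holmes, C. and Walker, S. (2023). Martingale posterior distributions. *J. R. Stat. Soc. B* 85.
- Gerstgrasser, M. et al. (2024). Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413.
- Gilestro, G. (2026). The evolution of sex for artificial intelligence: a population-genetic framework for multigenerational model populations. arXiv:2609.18560.
- Kim, K.-Y., Kim, B.-J. and Yi, G.-S. (2004). Reuse of imputed data in microarray analysis increases imputation efficiency. *BMC Bioinformatics* 5.
- Kingman, J. (1982). The coalescent. *Stochastic Process. Appl.* 13.
- Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91.
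- Pashmchi, P., Benoit, J. and Kanagawa, M. (2025). kNNSampler: stochastic imputations for recovering missing value distributions. *TMLR*; arXiv:2509.08366.
- Portier, F., Truquet, L. and Yamane, I. (2024). Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969.
- Preater, J. (2009). A species of voter model driven by immigration. *Statist. Probab. Lett.* 79.
- Rubin, D. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.
- Rubin, D. and Schenker, N. (1986). Multiple imputation for interval estimation from simple random samples with ignorable nonresponse. *JASA* 81.
- Yu, S., D'Agostino McGowan, L. and Williamson, B. (2026). Robust variance estimation for multiple imputation using predictive mean matching or parametric imputation models. arXiv:2610.12215.

## Appendix A. Proof of Theorem 1

We first set up the backward process used in all the proofs. Constants $c,C$ do not depend on $n,m,k$ or on time indices. The *genealogy* consists of all covariates and donor choices. Given the genealogy, the $y_j$ are independent with laws $P(\cdot|x_j)$.

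**Types.** Fix $0<\alpha\le1/2$ with $\alpha w\le1$. Write $P=\alpha Q+(1-\alpha)P'$, where $P'$ has density $p'\le2p$. Call an observed point *mobile* if it was drawn from the component $Q$, and *frozen* otherwise. All imputed points are mobile.

By Hoeffding's inequality, the number $n'$ of mobile observed points satisfies $|n'-\alpha n|\le n^{2/3}$ except with probability $2e^{-2n^{1/3}}$. This is negligible in all bounds below. We therefore condition on types satisfying this inequality. We also take $n$ large, since Theorem 1 is trivial for bounded $n$.

The pool $X_t$ then contains $\nu_t=n'+t\asymp n+t$ mobile points, which are i.i.d. from $Q$. Put
$$r_t=(k/\nu_t)^{1/d}.$$
Let $\rho_t(z)\le1$ be the distance from $z\in\mathcal X$ to the $(k+1)$-th nearest point of $X_t$, counting $z$ if it is in the pool. The same definition applies on all of $\mathbb R^d$. This function is 1-Lipschitz in $z$ and nonincreasing in $t$, and $\mathrm{NN}_t(z)\subset B(z,\rho_t(z))$.

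**Lineages.** A *lineage launched from $(z,t_0)$* starts at a uniform point $A_{t_0}$ of $\mathrm{NN}_{t_0}(z)$ and runs backwards. At step $t$, $A_{t-1}$ is the donor of $\tilde x_t$ if $A_t=\tilde x_t$, and otherwise $A_{t-1}=A_t$. The ancestors of unit $t$ form a lineage launched from $(\tilde x_t,t-1)$, with $A_0=R_t$.

Let $\mathcal G_t$ be generated by the frozen points, the *unordered* set of mobile points of $X_t$, the later covariates with the locations of their donors, and the launches at times $\ge t$. The later variables do not depend on the order within $X_t$. Hence:

> Given $\mathcal G_t$, the point $\tilde x_t$ is uniform among the $\nu_t$ mobile points of $X_t$, and its donor is uniform on $\mathrm{NN}_t(\tilde x_t)$.

For two lineages, let $E_u(A,A')=\{A_u\text{ is mobile and }A'_u\in\mathrm{NN}_u(A_u)\}$. Then
$$
\Pr(A_u\ne A'_u,\ A_{u-1}=A'_{u-1}\mid\mathcal G_u)=\frac{\mathbf 1_{E_u(A,A')}+\mathbf 1_{E_u(A',A)}}{k\nu_u}. \tag{4}
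$$

We sometimes *pin* one unit $s$ by conditioning on $\tilde x_s\in S$. For $t>s$, the point $\tilde x_t$ is then uniform among the other $\nu_t-1$ mobile points. Step $s$ removes the pinned point.

**Proof of Theorem 1.** Let $a_j$ be the fraction of $\mathrm{NN}_m(x)$ that equals $x_j$ or has root $x_j$. A bias–variance decomposition given the genealogy, together with Assumption 2, yields
$$
\mathbb E\,\mathrm{MMD}_m(x)^2\le C\,\mathbb E\sum_ja_j|x_j-x|^2+C\,\mathbb E\sum_ja_j^2=C\,\mathbb E|A_0-x|^2+C\Pr(A_0=A_0'),
$$
where $A,A'$ are launched independently from $(x,m)$. Lemma 1 below bounds the first term. By (4),
$$\Pr(A_0=A'_0)\le\frac1k+\sum_{u=1}^m\frac2{k\nu_u}\le\frac{1+2\ln(1+m/n')}k .$$
This proves (2).

For (3), write
$$h(\tilde x_t,\hat y_t)=g(\tilde x_t,\tilde x_t)+\{g(\tilde x_t,R_t)-g(\tilde x_t,\tilde x_t)\}+\{h(\tilde x_t,\hat y_t)-g(\tilde x_t,R_t)\}.$$
The first terms are bounded and i.i.d. with mean $\theta_Q$. The second have mean square at most $Cr_0^2$ by Lemma 1. Given the genealogy, the third are bounded, centred, and uncorrelated for distinct roots. By Lemma 2, their average has mean square at most $C(1/m+1/n)$. ∎

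### A.1 Displacement Bound

**Lemma 1.** *Let $A$ be launched from $(z,t_0)$ with $z\in S$, with or without a pinned unit. Put $\Delta_u=|A_u-z|+\rho_u(z)$. For $a\ge1$ and $0\le u\le t_0$,*
$$
\mathbb E\Delta_u^a\le C_ar_u^a,\qquad \Pr(A_u\text{ is frozen})\le C(n/\nu_u)^{1/(d+1)} .
$$

*Proof.* For $0<\eta<1$, we first show that
$$
H_t:=\sup_{z'\in S}\{\rho_t(z')-\eta|z'-z|\}\quad\text{satisfies}\quad\mathbb EH_t^a\le C_{a,\eta}r_t^a. \tag{5}
$$
If $H_t>r$, there are $z'\in S$ and $i\ge0$ with $|z'-z|\le2^{i+1}r/\eta$ and $2^ir<\rho_t(z')\le1$. The set $S\cap B(z,2^{i+1}r/\eta)$ contains a $2^{i-1}r$-net of at most $C_\eta$ points. For some net point, the ball of radius $2^{i-1}r$ around it holds at most $k$ points of $X_t$.

The number of unpinned mobile points in such a ball is binomial with mean at least $ck(2^ir/r_t)^d$. For $r\ge Cr_t$, Chernoff's bound and a sum over $i$ give $\Pr(H_t>r)\le C_\eta e^{-c(r/r_t)^d}$. This proves (5). Note that $0\le\rho_t(z)\le H_t$.

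If the lineage jumps at step $t$, then $A_t\in S$ and
$$|A_{t-1}-z|\le(1+\eta)|A_t-z|+H_t .$$
Put $\varepsilon=a/(4d)$ and choose $\eta$ with $(1+\eta)^a<1+\varepsilon$. The $a$-th power of the right side is then at most $(1+\varepsilon)|A_t-z|^a+CH_t^a$. Both $A_t$ and $H_t$ are $\mathcal G_t$-measurable. At an unpinned step, a jump has conditional probability at most $2/\nu_t$. So $e_t=\mathbb E|A_t-z|^a$ satisfies
$$e_{t-1}\le(1+2\varepsilon/\nu_t)e_t+Cr_t^a/\nu_t .$$
Also $e_{t_0}\le Cr_{t_0}^a$, and $e_{s-1}\le(1+\varepsilon)e_s+Cr_s^a$ at the single pinned step. Finally,
$$r_t^a\prod_{u<j\le t}(1+2\varepsilon/\nu_j)\le r_u^a(\nu_u/\nu_t)^{a/(2d)},\qquad\sum_{t>u}\frac{(\nu_u/\nu_t)^{a/(2d)}}{\nu_t}\le C.$$
Iterating the recursion gives $e_u\le Cr_u^a$, which proves the first bound.

For the second bound, the candidate donors at time $t$, for a jump or for the launch, lie in $B(z,2\Delta_t)$. For any $K>0$, the expected fraction of frozen candidates is at most
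$$\Pr(\Delta_t>Kr_t)+\frac nkP'(B(z,2Kr_t))\le\frac CK+\frac{CK^dn}{\nu_t}.$$
Take $K=(\nu_t/n)^{1/(d+1)}$. Sum over $t>u$ with weights $2/\nu_t$, and add one term each for the launch and the pinned step. ∎

### A.2 Donor-Sharing Bound

**Lemma 2.** *For all $s<t$ and $x\in S$, $\Pr(R_s=R_t\mid\tilde x_t=x)\le C/n$.*

*Proof.* Condition on $\tilde x_t=x$, and let $A,A'$ be the lineages of units $t,s$. They meet if $A$ passes through unit $s$, if unit $s$ chooses $A_s$ as donor, or if they merge at a step $u<s$. With $E^*=\{A_s\in\mathrm{NN}_s(\tilde x_s)\}$, (4) gives
$$
\Pr(R_s=R_t)=\frac{\Pr(A_s\text{ mobile})}{\nu_s}+\frac{\Pr(E^*)}k+\sum_{u=1}^{s-1}\frac{\Pr(E_u(A,A'))+\Pr(E_u(A',A))}{k\nu_u}. \tag{6}
$$
Let $E$ be $E_u(A,A')$, $E_u(A',A)$, or $E^*$ with $u=s-1$. Since $\rho_u$ is 1-Lipschitz, $E$ implies $|\tilde x_s-x|\le2\Delta_u+2\Delta_u'$. Pin unit $s$ and apply Lemma 1 with $a=d+1$:
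$$
\Pr(E\mid\tilde x_s=x')\le\min\{1,\ C(r_u/|x'-x|)^{d+1}\}. \tag{7}
$$
Integrating against the bounded density $q$ gives $\Pr(E)\le Cr_u^d=Ck/\nu_u$. So (6) is at most $C/\nu_s+C\sum_u\nu_u^{-2}\le C/n$. ∎

## Appendix B. Proof of Theorem 2

Fix a regular $x$. The local intensity, kNN radius and mobile fraction at time $t$ are approximately
$$
\lambda_t=\nu_tq(x)+(n-n')p'(x),\qquad\bar\rho_t=\Big(\frac k{\omega_d\lambda_t}\Big)^{1/d},\qquad\beta_t=\frac{\nu_tq(x)}{\lambda_t}.
$$
Uniformly in $t$, we have $\lambda_t\sim np(x)+tq(x)$ and $\bar\rho_t\asymp r_t$.

An *ideal walk* launched from $(z,t_0)$ starts at $z+\bar\rho_{t_0}\xi$ and is mobile with probability $\beta_{t_0}$. At step $t$, a mobile walk jumps with probability $1/\nu_t$. A jump adds $\bar\rho_{t-1}\xi$, after which the walk stays mobile with probability $\beta_{t-1}$ and otherwise freezes. Each $\xi$ is uniform on the unit ball, and all choices are independent. Lemmas 3 and 4 below compare lineages with ideal walks.

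**Proof of (a).** Launch $\ell$ lineages independently from $(x,m)$. Let $\Pi_u$ partition $\{1,\dots,\ell\}$ according to their positions at time $u$. Suppose that $\nu_u/n\to\infty$ and $\nu_m/\nu_u\to\infty$. We claim that, for the least elements $i,j$ of two blocks of a partition $\pi$,
$$
\Pr(\Pi_u=\pi,\ E_u(A^i,A^j))=\tfrac12c_d\Pr(\Pi_u=\pi)+o(1). \tag{8}
$$

Apply Lemma 4(i) with accuracy $\delta$ and $\nu_v=L\nu_u$. Since $\beta_t\to1$ uniformly for $t\ge u$, the ideal walks $Z^i,Z^j$ stay mobile with probability tending to one. In the time scale $\ln(\nu_t/\nu_u)$, their jump times converge to independent rate-one Poisson processes on $[0,\ln L]$. Also $\bar\rho_t/\bar\rho_u\sim(\nu_u/\nu_t)^{1/d}$. Hence $(Z^i_u-Z^j_u)/\bar\rho_u$ converges in law to $D$ in (1), as $n\to\infty$ and then $L\to\infty$.

By Lemmas 3 and 4, outside an event of probability $\delta+o(1)$:

- $\Pi_u=\Pi_v$;
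- $E_u(A^i,A^j)$ holds if $|Z^i_u-Z^j_u|<(1-3\delta)\bar\rho_u$;
- $E_u(A^i,A^j)$ fails if $|Z^i_u-Z^j_u|>(1+3\delta)\bar\rho_u$.

The walks are independent of $\Pi_v$, and $D$ has a density. Letting $\delta\to0$ proves (8).

Let $\mathbf p_u$ be the law of $\Pi_u$ as a row vector, and let $\mathcal K$ be the generator of Kingman's coalescent on $\{1,\dots,\ell\}$. At most two blocks merge in one step. By (4),
$$
\mathbf p_{u-1}=\mathbf p_u\Big(I+\frac{c_d\mathcal K}{k\nu_u}\Big)+\frac{\mathbf e_u}{k\nu_u},
$$
with $\|\mathbf e_u\|_1\le C_\ell$. By (8), $\mathbf e_u\to0$ uniformly over $kn\le\nu_u\le\nu_m/k$. The remaining $u$ contribute only $O(\ln k/k)$ to $\sum_u1/(k\nu_u)$, and the whole sum tends to $\tau$.

Let $\tau<\infty$. The matrices in brackets are stochastic for large $n$, so the errors add up to $o(1)$. Their product tends to $e^{c_d\tau\mathcal K}$, and $\Pi_m$ consists of singletons with probability $1-O(1/k)$. Thus $\Pi_0$ converges in law to the coalescent at time $c_d\tau$.

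If $\tau=\infty$, apply the same argument down to a time $u$ with $k^{-1}\ln(\nu_m/\nu_u)\to\tau'$, for arbitrarily large $\tau'$. Blocks never split, so $\Pi_0$ has one block with probability tending to one.

The responses of the $\ell$ roots are conditionally i.i.d. draws from $\hat P_m(\cdot|x)$. The roots tend to $x$ in probability by Lemma 1, and distinct roots have independent responses given the genealogy. By weak continuity, for bounded continuous $f_1,\dots,f_\ell$,
$$\mathbb E\prod_i\int f_i\,d\hat P_m(\cdot|x)\longrightarrow\mathbb E\prod_i\int f_i\,dF_{c_d\tau}.$$
The case $\ell=1$ gives tightness of the random measures, and these moments identify the limit. ∎

**Proof of (b).** Condition on arbitrary types. For $u\ge2$, the proof of the first bound in Lemma 1 does not use the size of $n'$. Launch $A,A'$ independently from $(x,m)$ and put $f(u)=\Pr(A_u\ne A_u')$.

Given $\delta>0$, Lemma 1 and Markov's inequality provide $K,J,u_0$, independent of $m$, with the following property. For $u_0\le u\le m$, with probability at least $1-\delta$, both lineages lie in $B(x,Kr_u)$, and $B(x,3Kr_u)$ holds at most $J$ points of $X_u$, all mobile.

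Suppose that this $\mathcal G_u$-measurable event holds and $A_u\ne A'_u$. Mobile points are removed in uniform order. So, enlarging $u_0$ if necessary, with conditional probability at least $c_J>0$ the steps from time $u$ to $\lfloor u/2\rfloor$ remove first all other points of the larger ball, then $A_u$, and not $A'_u$. When $A_u$ is removed, $A'_u$ is its nearest neighbour and is chosen with probability $1/k$. Hence
$$f(\lfloor u/2\rfloor)-\delta\le(1-c_J/k)(f(u)-\delta).$$
Iteration gives $\limsup_mf(0)\le\delta$. The points of $\mathrm{NN}_m(x)$ have more than one root with probability at most $k^2f(0)$. ∎

**Proof of (c).** Let $\Sigma=\sum_ie^{-2T_i/d}$. Its terms form a Poisson process on $(0,1)$ with intensity $d/y$. Thus $\mathbb E|D|^2\le\mathbb E\Sigma=d$, and $\Pr(|D|\le\sqrt{2d})\ge1/2$. Convolution preserves radially nonincreasing densities, so $\Pr(|D|\le r)/r^d$ is nonincreasing in $r$. This gives the lower bound.

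For independent random vectors in $\mathbb R^d$ whose densities have suprema $M_i$, the supremum $M$ of the density of their sum satisfies $M^{-2/d}\ge e^{-1}\sum_iM_i^{-2/d}$ (Bobkov and Chistyakov, 2014). Applying this to the partial sums of $D$, given the $T_i$, yields $\Pr(|D|\le1)\le e^{d/2}\mathbb E\Sigma^{-d/2}$. Since $1-e^{-y}\ge y/(1+y)$,
$$\mathbb Ee^{-s\Sigma}=\exp\Big(-d\int_0^s\frac{1-e^{-y}}y\,dy\Big)\le(1+s)^{-d}.$$
Integrating against $s^{d/2-1}/\Gamma(d/2)$ gives $\mathbb E\Sigma^{-d/2}\le\Gamma(d/2)/\Gamma(d)$. Stirling's formula gives the last claim. ∎

### B.1 Local Uniformity

In the next two lemmas, $k\to\infty$ and $k/n\to0$.

**Lemma 3.** *Fix $K,L$ and any sequence $u=u_n\ge0$. Uniformly over $z\in B(x,Kr_u)$ and $t\ge u$ with $\nu_t\le L\nu_u$:*

- *$\rho_t(z)/\bar\rho_t\to1$ in probability;*
- *the empirical law of $((z'-z)/\bar\rho_t,\ \mathbf 1\{z'\text{ mobile}\})$ over $z'\in\mathrm{NN}_t(z)$ is within Wasserstein distance $o_P(1)$ of $\mathrm{Unif}(B(0,1))\otimes\mathrm{Bernoulli}(\beta_t)$.*

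*This remains true if a bounded number of points have prescribed positions.*

*Proof.* Rescale by $z\mapsto(z-x)/r_u$ and give each point mass $1/k$. Since $x$ is a Lebesgue point and $r_u\to0$, the expected mobile and frozen masses of a fixed cube $\mathcal C$ are
$$(\nu_t/\nu_u)\,q(x)|\mathcal C|+o(1)\qquad\text{and}\qquad((n-n')/\nu_u)\,p'(x)|\mathcal C|+o(1).$$
Their variances are $O(1/k)$, and prescribed points contribute $O(1/k)$. The masses are monotone in $t$, so a finite grid of values of $\nu_t/\nu_u$ makes the approximation uniform in $t$.

Approximation by finitely many small cubes extends it, uniformly, to integrals of uniformly bounded 1-Lipschitz functions over balls in a bounded region. The total intensity $\lambda_t/\nu_u$ is bounded away from $0$ and $\infty$, and it gives mass one to a ball of radius $\bar\rho_t/r_u$. Both claims follow. ∎

### B.2 Coupling with Ideal Walks

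**Lemma 4.** *Fix $\ell,K\ge1$ and $\delta>0$. For each sufficiently large integer $L$, the following holds for all large $n$ and all $u\ge0$. Define $v$ by $\nu_v=L\nu_u$. Consider lineages $A^i$ launched from $(z_i,t_i)$ in one of two ways.*

*(i) There are $\ell$ independent launches from $(x,t_0)$, with $t_0\ge u$. Let $\mathcal I$ consist of the least elements of the blocks of $\Pi_v$, where $\Pi_v$ is the partition into singletons if $t_0<v$.*

*(ii) They are the lineages of units $t>s>u$, given $\tilde x_t=z_1=x$ and $\tilde x_s=z_2\in S$, where $r_u/K\le|z_2-x|\le Kr_u$. Let $\mathcal I=\{1,2\}$.*

*Then they can be coupled with independent ideal walks $Z^i$ launched from $(z_i,\min(t_i,v))$ as follows. With probability at least $1-\delta$, the points $A^i_u$ for $i\in\mathcal I$ are distinct, have the same types as the $Z^i_u$, and satisfy $|A^i_u-Z^i_u|\le\delta\bar\rho_u$. In case (i), the walks are independent of $\Pi_v$.*

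*Proof.* If $t_i\ge v$, start $Z^i$ independently of $\mathcal G_v$. By Lemma 1,
$$\mathbb E|A^i_v-z_i|+\mathbb E|Z^i_v-z_i|\le CL^{-1/d}r_u .$$
Each of $A^i_v,Z^i_v$ is frozen with probability at most $CL^{-1/(d+1)}$. So for large $L$, with probability at least $1-\delta/4$, all these pairs are mobile and within $\delta\bar\rho_u/2$ of each other. In case (ii), since $|z_1-z_2|\ge r_u/K$, we may also require $A^1_v\ne z_2$ and $A^1_v\ne A^2_v$ whenever these are defined.

Now proceed from time $v$ down to $u$. Walks with $i\notin\mathcal I$ run independently, as do all walks once the coupling has failed. Call a jump or a launch a *move*. The expected number of ideal moves is at most $\ell(1+\ln L)$. So with probability at least $1-\delta/4$ there are at most $J=J(\ell,L,\delta)$ of them, and we declare failure otherwise. Until failure, the coupled lineages stay in $B(x,K'r_u)$ for a fixed $K'$.

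*Jump times.* Distinct mobile lineages jump at step $t$ on disjoint events of probability $1/\nu_t$ each, or $1/(\nu_t-1)$ under pinning. The ideal walks jump independently with probability $1/\nu_t$. These laws differ by $O(\nu_t^{-2})$ in total variation, and by $O(1/n)$ at the pinned step. Hence all jump times can be matched except with probability $O(1/n)$.

*Increments and types.* By Lemma 3, there is $\epsilon_n\to0$ such that, with probability $1-o(1)$, its Wasserstein errors on $B(x,K'r_u)$ are at most $\epsilon_n$ throughout. The error at a given time is determined by the current pool, and we declare failure if it exceeds $\epsilon_n$. Otherwise we couple each real move optimally with the ideal one. Replacing $(\bar\rho_t,\beta_t)$ by $(\bar\rho_{t-1},\beta_{t-1})$ adds $o(1)$ to the error. By Markov's inequality, with conditional probability $1-o(1)$, the types agree and the increments differ by at most $\delta\bar\rho_u/(2J)$.

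*Collisions.* A move lands on another lineage or on the pinned point with conditional probability $O(1/k)$.

Summing over at most $J$ moves proves the probability bound. At every step the walks have their prescribed transition law given the whole past, including $\mathcal G_v$. They are therefore independent ideal walks, and in case (i) they are independent of $\Pi_v$. ∎

## Appendix C. Proof of Theorem 3

The bias bound follows from Lemma 1. Let $M_j^{(b)}$ be the number of imputed units with root $x_j$ in run $b$. Put
$$\varepsilon_j=h(x_j,y_j)-g(x_j,x_j),\qquad\tilde\varepsilon_t=h(\tilde x_t,\tilde y_t)-g(\tilde x_t,\tilde x_t).$$
Then
$$
N(\hat\theta^{(b)}-\hat\theta^{(0)}-\mathrm{bias}^{(b)})=\sum_jM^{(b)}_j\varepsilon_j-\sum_t\tilde\varepsilon_t+\sum_t\zeta_t, \tag{9}
$$
where $\zeta_t=h(\tilde x_t,y_j)-g(\tilde x_t,x_j)-\varepsilon_j$ if $R_t^{(b)}=x_j$.

Given the genealogy, the $\zeta_t$ are centred and are uncorrelated for distinct roots. Also $|\zeta_t|\le C|\tilde x_t-R_t^{(b)}|$. For any $\delta>0$ and $a\ge1$, Lemmas 1 and 2 give
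$$\mathbb E\Big(\sum_t\zeta_t\Big)^2\le C\delta(m+m^2/n)+C_am^2\delta^{-a}(k/n)^{a/d}.$$
Taking $a>d/\epsilon$ and then $\delta$ small shows that $\sum_t\zeta_t=o_P(m/\sqrt n)$. This is negligible, since $N^2V\asymp m^2/n$.

**The case $\gamma<\infty$.** Condition on the $B$ genealogies and consider
$$
\Xi_0=\frac{\sum_j\varepsilon_j+\sum_t\tilde\varepsilon_t}{\sqrt n},\qquad\Xi_b=\frac{\sum_jM_j^{(b)}\varepsilon_j-\sum_t\tilde\varepsilon_t}{\sqrt n}\quad(1\le b\le B).
$$
This vector is a sum of independent centred terms, which are uniformly $o_P(1)$ by Lemma 6. A geometric variable on $\{0,1,\dots\}$ with mean $\gamma w$ has second moment $\gamma w+2\gamma^2w^2$. Put $V_\gamma=\int\sigma^2(\gamma+\gamma^2w)\,dQ$. By Lemma 6, the conditional covariances converge in probability, for distinct $b,b'\ge1$:
$$
\begin{aligned}
\operatorname{Var}\Xi_b&\to\textstyle\int\sigma^2(\gamma w+2\gamma^2w^2)\,dP+\gamma\int\sigma^2dQ=2V_\gamma,\\
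\operatorname{Cov}(\Xi_b,\Xi_{b'})&\to\textstyle\int\sigma^2\gamma^2w^2\,dP+\gamma\int\sigma^2dQ=V_\gamma,\\
\operatorname{Cov}(\Xi_0,\Xi_b)&\to\textstyle\int\sigma^2\gamma w\,dP-\gamma\int\sigma^2dQ=0,\\
\operatorname{Var}\Xi_0&\to\textstyle\int\sigma^2dP+\gamma\int\sigma^2dQ.
\end{aligned}
$$
By Lindeberg's theorem, $(\Xi_b)_{b\ge1}$ converges conditionally to $\sqrt{V_\gamma}\,(G_b-G_0)_{b\ge1}$, jointly with an independent normal limit for $\Xi_0$.

The remainder $N(\hat\theta^{(0)}-\theta)/\sqrt n-\Xi_0$ depends only on the covariates and is asymptotically normal. The conditional limit above is nonrandom, so the two are asymptotically independent. The limiting variances of this remainder and of $\Xi_0$ add up to $\lim N^2U/n$. Since $N^2V/n\to V_\gamma$, the claim follows.

**The case $\gamma=\infty$.** Now $N(\hat\theta^{(0)}-\theta)$ and $\sum_t\tilde\varepsilon_t$ are $O_P(\sqrt m)$, hence negligible. Also $N^2V\sim(m^2/n)V_*$, where $V_*=\int\sigma^2w\,dQ$.

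Fix an integer $L$, and let $\check M_j^{(b)}$ be the counts among the first $Ln$ imputed units. Put $a_t=1/m-\mathbf 1\{t\le Ln\}/(Ln)$. For $m\ge Ln$ we have $\sum_ta_t=0$, $\sum_t|a_t|\le2$ and $\sum_ta_t^2\le1/(Ln)$. By Lemma 5, $n\Pr(R_s=R_t)$ converges uniformly to a constant for $s\ne t$. This constant cancels because $\sum_ta_t=0$, so
$$
n\,\mathbb E\sum_j\Big(\frac{M_j^{(b)}}m-\frac{\check M_j^{(b)}}{Ln}\Big)^2=n\sum_{s,t}a_sa_t\Pr(R_s=R_t)\le\frac1L+o(1).
$$
Thus $\frac{\sqrt n}m\sum_jM_j^{(b)}\varepsilon_j$ and $\frac1{L\sqrt n}\sum_j\check M_j^{(b)}\varepsilon_j$ differ by at most $C/L+o(1)$ in mean square.

By the previous argument with $\gamma=L$, the latter variables are asymptotically jointly normal. Their variances are $2V_*+L^{-1}\int\sigma^2dQ$ and their covariances are $V_*$. Letting $L\to\infty$ and using (9) completes the proof. ∎

### C.1 Exact Donor-Sharing Probability

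**Lemma 5.** *If $k\to\infty$ and $k/n\to0$, then $n\Pr(R_s=R_t)\to2\int w\,dQ$ uniformly over all $s\ne t$.*

*Proof.* Take arbitrary sequences $s<t$ and condition on a regular $\tilde x_t=x$. By Lemma 2 and dominated convergence, it suffices to show that (6) equals $(2w(x)+o(1))/n$. Write $q$ for $q(x)$.

Since $\lambda_u=\lambda_{u-1}+q$, we have $\beta_u\{1-(1-\beta_{u-1})/\nu_u\}=\beta_{u-1}$. By induction, an ideal walk is mobile at time $u$ with probability exactly $\beta_u$, whenever it was launched. Lemma 4(i) with $\ell=1$ then gives $\Pr(A_s\text{ mobile})=\beta_s+o(1)$.

Next, for any sequence $u<s$,
$$\Pr(E_u(A,A'))=\int\Pr(E_u(A,A')\mid\tilde x_s=x')\,q(x')\,dx'.$$
By (7), restricting to $r_u/K\le|x'-x|\le Kr_u$ costs at most $Cr_u^d/K$. There, by Lemmas 3 and 4(ii), the conditional probability lies between the two values
$$\Pr\big(Z^1_u\text{ mobile},\ |x'-x+W|\le(1\pm3\delta)\bar\rho_u\big)\pm(\delta+o(1)),$$
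where $W=(Z_u^2-x')-(Z_u^1-x)$. The joint law of $W$ and the types does not depend on $x'$. Moreover
$$\mathbb E|W|\le2\bar\rho_u+2\sum_{j>u}\bar\rho_{j-1}/\nu_j\le Cr_u .$$

Replacing $q(x')$ by $q$ costs $o(r_u^d)$, since $x$ is a Lebesgue point. Extending the integral of the ideal probability to $\mathbb R^d$ costs at most $Cr_u^d/K$, by Markov's inequality for $W$. By Fubini's theorem, the extended integral is $q\beta_u\omega_d(1\pm3\delta)^d\bar\rho_u^d$. Letting $n\to\infty$, $\delta\to0$ and $K\to\infty$, in this order, gives
$$\Pr(E_u(A,A'))=(\beta_u+o(1))\,kq/\lambda_u$$
uniformly in $u<s$. The same argument applies to $E_u(A',A)$.

For $E^*$, use Lemma 4(ii) at time $s-1$. When the two lineages are distinct there, $A_s=A_{s-1}$, and the ideal event is $|Z^1_{s-1}-x'|\le\bar\rho_{s-1}$, with no condition on types. The same integration gives $\Pr(E^*)=(1+o(1))kq/\lambda_s$.

Substitute these estimates into (6), using $\beta_u/\nu_u=q/\lambda_u$ and $\lambda_u=\lambda_0+uq$:
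$$
\Pr(R_s=R_t)=\frac{2q}{\lambda_s}+\sum_{u=1}^{s-1}\frac{2q^2}{\lambda_u^2}+o(1/n)=\frac{2q}{\lambda_0}+o(1/n).
$$
Finally, $\lambda_0\sim np(x)$. ∎

### C.2 Family Sizes

**Lemma 6.** *Let $k\to\infty$, $k/n\to0$ and $m/n\to\gamma\in(0,\infty)$. Let $x\sim P$ and, given $x$, let $M^{(1)},\dots,M^{(B)}$ be independent geometric variables on $\{0,1,\dots\}$ with mean $\gamma w(x)$. For measurable $\varphi$ with $|\varphi(x,i_1,\dots,i_B)|\le C(1+\sum_bi_b^2)$,*
$$
\frac1n\sum_j\varphi(x_j,M_j^{(1)},\dots,M_j^{(B)})\to\mathbb E\varphi(x,M^{(1)},\dots,M^{(B)})
$$
*in probability. Moreover $\max_jM_j^{(b)}=o_P(\sqrt n)$.*

*Proof.* Condition on distinct $x_1,x_2$, each either regular or outside $S$. This covers almost every pair. The bound (5) is unaffected by fixing two points. By compactness, $\sup_S\rho_0\to0$ in probability, so a point outside $S$ is never a donor with probability tending to one.

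Let $x_j$ be regular, and define $\lambda_t,\bar\rho_t$ at $x_j$. For $z\in X_t\cap B(x_j,Kr_0)$, consider the catchment area
$$\mathcal C_t(z)=\{z'\in S:z\in\mathrm{NN}_t(z')\}.$$
Its mass estimates a density ratio, as observed by Lin, Ding and Han (2023). We need a uniform version of this fact.

Use (5) centred at $x_j$ with $\eta=1/2$. Every $z'\in\mathcal C_t(z)$ satisfies $|z'-z|\le H_0+|z'-x_j|/2$, and hence $|z'-x_j|\le2Kr_0+2H_0=O_P(r_0)$. By Lemma 3, up to null sets, $\mathcal C_t(z)$ lies between the two sets $S\cap B(z,(1\pm o_P(1))\bar\rho_t)$. Since $x_j$ is a Lebesgue point, uniformly in $z$ and $t\le m$,
$$
\frac{Q(\mathcal C_t(z))}k=(1+o_P(1))\frac{w(x_j)}{n+tw(x_j)}. \tag{10}
$$

In each run, the *family* of $x_j$ consists of $x_j$ and the units rooted at it. Follow the families forwards until one exceeds a fixed size $J$. With probability tending to one, all their members stay within $CJr_0$ of the root, so (10) applies to them. Given the past, unit $t+1$ joins a family with probability equal to the sum of $Q(\mathcal C_t(z))/k$ over its members.

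Families of $x_1$ and $x_2$ have disjoint catchment areas for large $n$. A unit joins families of the same root in two runs with probability $O(r_0^d/k^2)=O(1/(kn))$, which sums to $o(1)$ over $t\le m$.

In the time scale $a=t/n$, the stopped family sizes therefore converge to independent pure birth processes with rate $w(x_j)/(1+aw(x_j))$ per member. These are time-changed Yule processes and do not explode, so we may let $J\to\infty$. The integrated rate up to time $\gamma$ is $\ln(1+\gamma w(x_j))$. Each final size is thus geometric on $\{1,2,\dots\}$ with mean $1+\gamma w(x_j)$.

By exchangeability of the observed units and Chebyshev's inequality, the claim holds for bounded $\varphi$. By Lemma 5,
$$
\mathbb E(M_1^{(b)})^2=\frac1n\Big(m+\sum_{s\ne t}\Pr(R_s=R_t)\Big)\to\gamma+2\gamma^2\int w\,dQ=\mathbb E(M^{(b)})^2 .
$$
Together with convergence in law, this makes $(M_1^{(b)})^2$ uniformly integrable. Truncation extends the claim to $\varphi$ of quadratic growth. Finally,
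$$\Pr\Big(\max_jM_j^{(b)}>\delta\sqrt n\Big)\le\delta^{-2}\,\mathbb E\big[(M_1^{(b)})^2\mathbf 1\{M_1^{(b)}>\delta\sqrt n\}\big]\to0. \qquad∎$$
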